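# On the optimum convergence of relaxation methods without Property A

Claude

*Autonomous unpublished manuscript*

**Abstract**

The optimum theory of the SOR, MSOR and MAOR methods rests on a consistent ordering. We consider instead a matrix with $p\times p$ blocks and an arbitrary block graph $G$. The field of values of its Jacobi matrix is assumed to lie in a compact convex set $\Omega$ with asymptotic convergence factor $\kappa<1$. For every ordering we construct a stationary relaxation method with memory whose factor per sweep is at most $\kappa^{\Delta}$, where $\Delta\in(1,2]$ is a cycle ratio of the ordered graph. The largest $\Delta$ is $\chi_c/(\chi_c-1)$, where $\chi_c$ is the circular chromatic number of $G$.

If $\Omega$ is an ellipse or a segment centred at the origin, then $\kappa^\Delta$ is the exact worst-case optimum over all relaxation methods with that ordering, the block sizes being unrestricted. For these sets, the best prescribed sequence of blocks needs asymptotically exactly $p+\tau$ block solves to gain Young's factor $\kappa^2$. Here $\tau$ is the least number of blocks whose removal leaves Property A. For Hermitian positive definite matrices with a given bound on the Jacobi spectral radius, we find the exact minimax error of every finite sequence of block solves.

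*Keywords:* Linear systems; SOR method; MAOR method; Ordering; Field of values; Circular chromatic number

*AMS classification:* 65F10; 05C15

## 1. Introduction

We are concerned with the linear system
$$Ax=b,\tag{1.1}$$
where $A=(A_{ij})$ is a complex matrix with $p\times p$ blocks whose block diagonal part $D$ is nonsingular. With $J=I-D^{-1}A$ and $f=D^{-1}b$, the system reads $x=Jx+f$. Its solution is denoted by $x^*$.

Let $A$ be consistently ordered, and let the eigenvalues of $J$ lie in an ellipse which is symmetric about both axes and excludes $1$. Young's SOR method [21, Ch. 6] then has the factor $\kappa^2$, where $\kappa$ is the factor of the best semi-iterative Jacobi method for that ellipse. This doubling of the rate also occurs for semi-iterative methods on two-cyclic systems [7, 5]. Hadjidimos et al. [8] introduced the MAOR method, which has three parameters in the two-cyclic case. Song [14] proved that, for a real Jacobi spectrum in $(-1,1)$, its optimum equals that of the MSOR method. When $J$ is singular this is again Young's value.

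Less is known without a consistent ordering. Varga [17] compared orderings for nonnegative cyclic Jacobi matrices. For Stieltjes matrices, Kahan showed that Young's parameter gives a factor between $\kappa^2$ and $\kappa$; see [18, Section 4.4]. For general matrices, Faber polynomials give the factor $\kappa$ belonging to the field of values [4, 3]. In optimization, the worst case of the Gauss–Seidel method is studied in [15], and accelerated cyclic methods are examined numerically in [9]. Lower bounds of the right order for a related problem are proved in [20]. These works do not determine the optimum for a given graph and ordering.

In this paper we optimize over all relaxation methods, with any number of parameters and any amount of memory. Let $G$ be the block graph of $A$, and let the field of values of $J$ lie in a convex set $\Omega$. We prove the following.

1. Suppose a sequence of block solves contains every walk of $G$ with $k$ vertices as a subsequence. Then it can reduce the error by the factor $O(\sqrt{k}\,\kappa^k)$ (Theorem 4.1).
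2. Every ordering admits a stationary method with factor at most $\kappa^\Delta$ per sweep, where $1<\Delta\le 2$. The best ordering comes from a circular colouring of $G$ (Theorem 4.2).
3. If the deletion of $\tau$ vertices makes $G$ bipartite, the asymptotic factor $\kappa^2$ is obtained with $p+\tau$ block solves (Theorem 4.3).
4. For ellipses centred at the origin these rates are optimal, for every graph. For Hermitian positive definite matrices with $\rho(J)\le\mu<1$, the minimax error in the energy norm is exactly $1/T_k(1/\mu)$. Here $k$ is the largest number allowed in 1, and $T_k$ is the Chebyshev polynomial.

The lower bounds concern the worst case over a class with unrestricted block sizes, and the sequence of blocks is fixed in advance. For convex sets other than centred ellipses we claim only the upper bounds. We make no use of a gap in the spectrum at zero, which is taken into account in [14].

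We now fix the terminology. Throughout, $G$ is an undirected graph on $\{1,\dots,p\}$ without loops or isolated vertices. The set $\Omega\ne\{0\}$ is compact and convex, with $0\in\Omega$ and $1\notin\Omega$. Let $\Psi$ map $|w|>1$ conformally onto $\mathbb C\setminus\Omega$ with $\Psi(\infty)=\infty$. After a rotation of $w$,
$$\Psi(1/\kappa)=1,\qquad 0<\kappa<1,$$
and this defines $\kappa$. We call $\Omega$ a *centred ellipse* if $\Psi(w)=\alpha w+\beta/w$ with complex $\alpha,\beta$ and $|\beta|\le|\alpha|$. Then $\Omega=\{\alpha w+\beta\bar w:|w|\le1\}$. Discs and segments with centre $0$ are included.

**Definition 1.1.** We consider matrices with blocks of any sizes such that $A_{ij}=0$ whenever $i\ne j$ are not adjacent in $G$.

(a) $\mathcal A(G,\Omega)$ consists of these matrices, each taken with an inner product in which different blocks are orthogonal and $\langle Jv,v\rangle\in\Omega$ for all $\|v\|=1$.

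(b) For $0<\mu<1$, $\mathcal H(G,\mu)$ consists of those which are Hermitian positive definite and satisfy $\rho(J)\le\mu$.

With $\langle u,v\rangle=v^HDu$ we have $\mathcal H(G,\mu)\subset\mathcal A(G,[-\mu,\mu])$. In this case $J$ is self-adjoint, and the energy norm is given by $\|v\|_A^2=\langle(I-J)v,v\rangle$.

**Definition 1.2.** A *walk* is a sequence of vertices in which consecutive ones are adjacent. A *descent* of a walk is a move to a smaller index.

(a) A *schedule* is any sequence $\mathbf i=(i_1,\dots,i_N)$ of vertices. Its *depth* is the largest $k$ such that every walk with $k$ vertices is a subsequence of $\mathbf i$. A *sweep* is the schedule $(1,\dots,p)$.

(b) The *index* of the ordered graph is
$$\Delta=\min_{\text{closed walks}}\frac{\text{number of edges}}{\text{number of descents}}.\tag{1.2}$$

(c) The *circular chromatic number* $\chi_c$ [19] is the least length of a circle on which the vertices can be placed with adjacent ones at distance at least $1$.

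(d) $\tau$ is the least number of vertices whose deletion makes $G$ bipartite.

A closed walk splits into simple cycles and edges traversed back and forth. Hence the minimum in (1.2) is attained, and $1<\Delta\le2$.

## 2. Relaxation methods

Let $\Pi_i$ be the projection onto block $i$, and write $v_i=\Pi_iv$.

**Definition 2.1.** A *relaxation method* with schedule $\mathbf i$ starts from $V_0=\operatorname{span}\{x_1^0,\dots,x_p^0\}$. At step $n$ it chooses a scalar $\theta$ and a vector $v\in V_{n-1}$, and puts
$$V_n=V_{n-1}+\operatorname{span}\{\Pi_{i_n}(Jv+\theta f)\}.$$
Its result is a vector $x\in V_N$.

One step costs one product with a block row and one solve with a diagonal block. The definition covers the SOR, SSOR and MAOR methods together with their semi-iterative and Krylov accelerations. The choices may depend on $A$ and $b$ in any way. The methods constructed below, however, use coefficients that depend only on $G$, $\Omega$ and the schedule.

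We put
$$E(\mathbf i)=\inf\,\sup\frac{\|x-x^*\|}{\|x^0-x^*\|},$$
where the infimum is over the methods with schedule $\mathbf i$, and the supremum is over $A\in\mathcal A(G,\Omega)$, $b$ and $x^0\neq x^*$. The same quantity for $\mathcal H(G,\mu)$ and the energy norm is denoted by $E_H(\mathbf i)$.

**Definition 2.2.** A *timing* of a schedule gives each block $i$ a real *clock* $\xi_i$, subject to three rules.

- (T1) Initially all clocks are nonpositive.
- (T2) A step in block $i$ advances $\xi_i$ by an amount in $\{0\}\cup[1,2]$ and leaves the other clocks unchanged.
- (T3) The clocks of adjacent blocks never differ by more than $1$.

In the *standard timing* all clocks start at $0$, and a step in block $i$ replaces $\xi_i$ by $1+\min\{\xi_j: j\text{ adjacent to }i\}$. Similar counters occur in the theory of asynchronous iterations [2].

**Lemma 2.1.** *The standard timing satisfies* (T1)–(T3), *and its smallest final clock is the depth of the schedule.*

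**Proof.** If (T3) holds before a step, the advance is $0$, $1$ or $2$, and (T3) holds afterwards.

We claim that $\xi_i$ is the largest $m$ such that every walk with $m$ vertices ending at $i$ is a subsequence of the steps made so far. This is true initially. A step in block $i$ does not affect walks ending elsewhere. After this step, a walk ending at $i$ is a subsequence exactly when the walk without its last vertex was one before. The claim follows by induction. ∎

For $|\zeta|<1$ and $w=1/\zeta$ define
$$P(\zeta)=\frac{\Psi(w)}{w\Psi'(w)}=\sum_{m\ge0}P_m\zeta^m,\qquad Q(\zeta)=\frac1{w\Psi'(w)}=\sum_{m\ge0}Q_m\zeta^m .$$
Then
$$P_0=1,\qquad Q_0=0,\qquad P(\kappa)=Q(\kappa).\tag{2.1}$$
The next lemma is classical, and we include its short proof.

**Lemma 2.2.** *For $z\in\Omega$, $|\zeta|<1$ and $m\ge0$,*
$$\operatorname{Re}\,[P(\zeta)-zQ(\zeta)]\ge\frac{1-|\zeta|}{1+|\zeta|},\qquad |P_m-zQ_m|\le2 .$$

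**Proof.** Let $\lambda\ge1$. By convexity, $g_\lambda(w)=\Psi^{-1}\big(z+\lambda(\Psi(w)-z)\big)$ maps $|w|>1$ into itself and fixes $\infty$. Schwarz's lemma gives $|g_\lambda(w)|\ge|w|$. Differentiating $\log|g_\lambda(w)|$ at $\lambda=1$, we get $\operatorname{Re}(P-zQ)\ge0$. Since $P-zQ$ equals $1$ at the origin, the assertions are the inequalities of Harnack and Carathéodory. ∎

We now define the *staggered relaxation* (SR) *method*. It depends on a timing and on a number $r\in[\kappa,1)$.

Block $i$ carries a step function $x_i(t)$, defined for $t\le\xi_i$. Initially this function is constant and equal to $x_i^0$. Suppose a step advances the clock of block $i$ from $\xi$ to $\xi'>\xi$. Then $x_i$ is extended by a constant value on $(\xi,\xi']$, which is determined by
$$\int_\xi^{\xi'}r^{-2t}\sum_{m\ge0}\kappa^m\Big[P_m\,x_i(t-m)-Q_m\big(Jx(t-m)+f\big)_i\Big]dt=0.\tag{2.2}$$
Steps with advance $0$ are omitted.

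Since $Q_0=0$, equation (2.2) uses an adjacent block $j$ only at times $t\le\xi'-1\le\xi_j$, where it is known. The coefficient of the new value is
$$a=\int_\xi^{\xi'}r^{-2t}dt+\kappa P_1\int_{\xi+1}^{\xi'}r^{-2t}dt .$$
The intervals $(\xi,\xi'-1]$ and $(\xi+1,\xi']$ are disjoint, so the first integral is at least $1+r^2$ times the second. As $|\kappa P_1|\le2r$, we obtain
$$\operatorname{Re}a\ge\frac{(1-r)^2}{1+r^2}\int_\xi^{\xi'}r^{-2t}dt\ge\tfrac12(1-r)^2r^{2-2\xi'}>0.\tag{2.3}$$
Thus (2.2) is uniquely solvable, and it is one step in the sense of Definition 2.1.

For a centred ellipse the method has a short recurrence. Put $\omega=\kappa/\alpha$ and $\eta=\omega-1=\beta\kappa^2/\alpha$. Then
$$P(\kappa\zeta)=\frac{1+\eta\zeta^2}{1-\eta\zeta^2},\qquad Q(\kappa\zeta)=\frac{\omega\zeta}{1-\eta\zeta^2}.$$
Let $z(t)=(1-\eta)x(t)+\eta z(t-2)$, with $z_i=x_i^0$ up to the initial clock. Multiplied by $1-\eta$, the sum in (2.2) becomes
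$$z_i(t)+\eta z_i(t-2)-\omega\big(Jz(t-1)+f\big)_i .$$
So each block needs to store $z_i$ only over its last two units of time.

In particular, let the clocks be integers and let $r=\kappa$. Write $z^t=z(t)$ and $\tilde z^{\,t}=(z^t+\kappa^2z^{t-1})/(1+\kappa^2)$. An advance from $t-1$ to $t$ is
$$z_i^t=\omega(Jz^{t-1}+f)_i-\eta z_i^{t-2},\tag{2.4}$$
and an advance from $t-1$ to $t+1$ is
$$y=\omega(J\tilde z^{\,t}+f)_i-2\eta\tilde z_i^{\,t-1},\qquad z_i^t=y+\eta z_i^{t-2},\qquad z_i^{t+1}=y+\eta z_i^{t-1}.\tag{2.5}$$

Formula (2.4) is the second order Richardson iteration. Formula (2.5) implies
$$\tilde z_i^{\,t+1}=\omega(J\tilde z^{\,t}+f)_i+(1-\omega)\tilde z_i^{\,t-1},$$
so the method reduces to SOR when every advance equals $2$. For $\Omega=[-\mu,\mu]$ we have Young's parameter $\omega=2/(1+\sqrt{1-\mu^2})$.

**Remark 2.1.** When all blocks advance together by unit steps, (2.2) is a stationary method generated by a conformal map, of the kind studied in [13]. The use of a multiplier to obtain positivity is borrowed from the stability theory of multistep methods [12]. Rule (T3) resembles the causality condition for space-time meshes [16].

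## 3. Convergence

### 3.1. Matrices with field of values in a convex set

Let $e$ be a bounded vector-valued step function on $\mathbb R$ which vanishes for large $t$. Put
$$(F_Je)(t)=\sum_{m\ge0}\kappa^m(P_mI-Q_mJ)e(t-m),\qquad \mathcal E_J(e)=\operatorname{Re}\int_{\mathbb R} r^{-2t}\langle F_Je,e\rangle\,dt .$$

**Lemma 3.1.** *If the field of values of $J$ lies in $\Omega$ and $\kappa\le r<1$, then $\|P_mI-Q_mJ\|\le4$ for all $m$, and*
$$\mathcal E_J(e)\ge\frac{r-\kappa}{r+\kappa}\int_{\mathbb R}r^{-2t}\|e(t)\|^2dt .$$

**Proof.** Apply Lemma 2.2 with $z=\langle Jv,v\rangle$, $\|v\|=1$. The matrix $B_m=P_mI-Q_mJ$ has numerical radius at most $2$, hence norm at most $4$. Moreover, on $|\zeta|=\varrho<1$ the self-adjoint part of $\sum B_m\zeta^m$ is at least $(1-\varrho)/(1+\varrho)$. By Parseval's identity, every summable sequence $(u_n)_{n\in\mathbb Z}$ satisfies
$$\operatorname{Re}\sum_n\sum_{m\ge0}\varrho^m\langle B_mu_{n-m},u_n\rangle\ge\frac{1-\varrho}{1+\varrho}\sum_n\|u_n\|^2 .$$
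By dominated convergence this also holds for $\varrho=1$. Take $\varrho=\kappa/r$ and $u_n=r^{-t-n}e(t+n)$, and integrate over $0<t\le1$. ∎

**Theorem 3.1.** *Let $A\in\mathcal A(G,\Omega)$, and suppose that after $N\ge1$ steps of the* SR *method all clocks are at least $T$.*

(a) *If $r>\kappa$, then $x=\int_{T-1}^Tx(t)\,dt$ satisfies*
$$\|x-x^*\|\le\frac{2r^{T-1}}{\sqrt{(r-\kappa)(1-\kappa)(1-r)}}\,\|x^0-x^*\| .$$

(b) *If $r=\kappa$, then the vector $x$ formed from the latest values of the blocks satisfies*
$$\|x-x^*\|\le CN\kappa^{T}\|x^0-x^*\|,$$
*where $C$ depends only on $\kappa$ and $p$.*

**Proof.** At any stage define $e_i(t)=x_i(t)-x_i^*$ for $t\le\xi_i$, and $e_i(t)=0$ for $t>\xi_i$. We first show that no step changes $\mathcal E_J(e)$.

A step in block $i$ adds to $e$ a function $\delta$ which equals a vector $y=\Pi_iy$ on $(\xi,\xi']$ and vanishes elsewhere. The change of $\mathcal E_J$ is
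$$\operatorname{Re}\int r^{-2t}\langle F_J(e+\delta),\delta\rangle\,dt+\operatorname{Re}\int r^{-2t}\langle F_J\delta,e\rangle\,dt .\tag{3.1}$$
By (2.1), the constant function $x^*$ satisfies (2.2). All values occurring in (2.2) belong to times not exceeding the new clocks. Subtracting the two equations, we see that the first integral in (3.1) is zero.

In the second integral, block $i$ of $F_J\delta$ is supported in $t>\xi$, where $e_i=0$. For $j$ adjacent to $i$, block $j$ of $F_J\delta$ is supported in $t>\xi+1$, because $Q_0=0$. There $e_j=0$, since $\xi_j\le\xi+1$ by (T3). The other blocks of $F_J\delta$ vanish. So the second integral is zero as well.

Let $e^0=x^0-x^*$. Initially $\|e(t)\|\le\|e^0\|$, and $e(t)=0$ for $t>0$. Hence at every stage
$$\mathcal E_J(e)\le\frac{4\|e^0\|^2}{1-\kappa}\int_{-\infty}^0r^{-2t}dt\le\frac{2\|e^0\|^2}{(1-\kappa)(1-r)} .\tag{3.2}$$

For (a), note that
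$$\|x-x^*\|^2\le\int_{T-1}^T\|e(t)\|^2dt\le r^{2T-2}\int_{\mathbb R}r^{-2t}\|e(t)\|^2dt,$$
and apply Lemma 3.1 and (3.2).

For (b), run the recurrence for the errors from the same $e^0$, with $\theta J$ in place of $J$, where $0\le\theta<1$. The field of values of $\theta J$ lies in $\Omega$, so (3.2) holds for $\mathcal E_{\theta J}$. By Lemma 3.1,
$$\mathcal E_{\theta J}=\theta\mathcal E_J+(1-\theta)\mathcal E_0\ge(1-\theta)\mathcal E_0\ge0 .$$
In particular $\mathcal E_0^{1/2}$ is a seminorm. Applying the triangle inequality to $\delta=(e+\delta)-e$, we find
$$(\operatorname{Re}a)\,\|y(\theta)\|^2=\mathcal E_0(\delta)\le\frac{8\|e^0\|^2}{(1-\kappa)^2(1-\theta)} .$$
With (2.3) this gives
$$\|y(\theta)\|\le M(1-\theta)^{-1/2},\qquad M=4(1-\kappa)^{-2}\kappa^{\xi'-1}\|e^0\| .$$

Now $y(\theta)$ is a polynomial of degree at most $N$. On $[0,N^2/(N^2+1)]$ it is bounded by $M\sqrt{N^2+1}$. We apply Chebyshev's bound for the growth of a polynomial outside an interval to $\langle y(\theta),v\rangle$, for all unit vectors $v$. This yields
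$$\|y(1)\|\le M\sqrt{N^2+1}\;T_N(1+2/N^2)\le M\sqrt{N^2+1}\,\cosh2 .$$
We use this for the last advance of each block. If some block has never advanced, then $T\le0$, and the error of that block is at most $\kappa^T\|e^0\|$. Summing over the blocks proves (b). ∎

### 3.2. Hermitian matrices

In the Hermitian case the full Chebyshev bound can be reached.

**Theorem 3.2.** *For every schedule of depth $k$ there is a relaxation method such that, for all $A\in\mathcal H(G,\mu)$,*
$$\|x-x^*\|_A\le\frac{\|x^0-x^*\|_A}{T_k(1/\mu)} .$$

**Proof.** We may assume $k\ge1$. Let $\cosh\sigma=1/\mu$ with $\sigma>0$, and put $c_l=\cosh l\sigma$ and $s_l=\sinh l\sigma$. For $d\ge0$ define
$$K_d=\begin{cases}I-J,& d\text{ even},\\ \mu I-\mu^{-1}J,& d\text{ odd},\end{cases}\qquad H_d=c_d(I-J)-K_d=g_dI-h_dJ .$$
Then $H_0=0$, $h_1=0$, and $g_d>0$ for $d\ge1$. For any vectors $v^0,\dots,v^k$, with $v^\pm=\sum_l(\pm1)^lv^l$, we have
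$$\sum_{l,m}\langle K_{|l-m|}v^m,v^l\rangle=\frac{1+\mu}{2\mu}\langle(\mu I-J)v^+,v^+\rangle+\frac{1-\mu}{2\mu}\langle(\mu I+J)v^-,v^-\rangle\ge0.\tag{3.3}$$

Let $e=x^*-x^0$, so that $(I-J)e=Jx^0+f-x^0$. The method computes $v^0,\dots,v^{k-1}$ block by block. Put
$$R^l=s_l(I-J)e-s_k\sum_{m<l}H_{l-m}v^m,\qquad 0\le l\le k .$$
We use the standard clocks, cut off at $k$. Block $j$ of $v^m$ will be known whenever $m<\xi_j$.

When the clock of block $i$ advances from $m$ to $l>m$, set $v_i^{n}=0$ for $m<n<l$, and determine $v_i^m$ from $R_i^l=0$. The coefficient of the unknown is $-s_kg_{l-m}\ne0$. Since $h_1=0$, an adjacent block $j$ enters only through $v_j^n$ with $n\le l-2<\xi_j$. So this is one relaxation step.

At the end all clocks equal $k$. For the analysis only, define $v^k$ by
$$e=\sum_{l=0}^kc_{k-l}v^l .$$
If the clock of block $i$ has taken the value $l$, then $R_i^l=0$; for $l=0$ this holds because $R^0=0$. Otherwise $v_i^l=0$. Therefore
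$$\langle R^l,v^l\rangle=0,\qquad 0\le l\le k.\tag{3.4}$$

From $c_{k-l}+s_ks_l=c_kc_l$ we obtain
$$c_{k-l}c_{k-m}+s_k(s_lc_{k-m}+s_mc_{k-l})-c_lc_m=s_k^2c_{l-m}.$$
Multiply this by $\langle(I-J)v^m,v^l\rangle$ and sum over $l$ and $m$. With $u=\sum_{l=0}^kc_lv^l$ the result is
$$\|e\|_A^2-\|u\|_A^2+2s_k\operatorname{Re}\sum_l\langle R^l,v^l\rangle=s_k^2\sum_{l,m}\langle K_{|l-m|}v^m,v^l\rangle .$$
By (3.3) and (3.4), $\|u\|_A\le\|e\|_A$. The computable vector
$$x=x^0+\sum_{l<k}(c_{k-l}-c_l/c_k)\,v^l$$
satisfies $x^*-x=u/c_k$, and $c_k=T_k(1/\mu)$. ∎

## 4. Optimum methods and optimum orderings

We begin with a given schedule. The lower bounds use the familiar device of a tridiagonal matrix whose unknowns can only be reached one at a time [11, 20]. Here it is laid along a walk of $G$.

**Theorem 4.1.** *Let the schedule $\mathbf i$ have depth $k$.*

(a) *$E(\mathbf i)\le C\sqrt{k+1}\,\kappa^k$, where $C$ depends only on $\kappa$.*

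(b) *If $\Omega$ is a centred ellipse, then $E(\mathbf i)\ge\kappa^k$.*

(c) *$E_H(\mathbf i)=1/T_k(1/\mu)$.*

**Proof.** (a) For $k=0$ take $x=x^0$. Otherwise apply Theorem 3.1(a) to the standard timing, with $T=k$ and $r=\kappa^{k/(k+1)}$. Then
$$r^{k-1}\le\kappa^{k-2},\qquad 1-r\ge1-\sqrt\kappa,\qquad r-\kappa\ge\frac{\kappa\log(1/\kappa)}{k+1}.$$

(b) There is a walk $j_0,\dots,j_k$ which is not a subsequence of $\mathbf i$. Extend it to a walk $j_0,\dots,j_n$ with $n>N+k$. Take scalar unknowns $0,\dots,n$, and place unknown $l$ in block $j_l$. A block left empty receives one uncoupled unknown with solution zero. With the Euclidean inner product, let
$$(Jv)(l)=\alpha v(l-1)+\beta v(l+1),\qquad v(-1)=v(n+1)=0 .$$
For a unit vector $v$ we have $\langle Jv,v\rangle=\alpha w+\beta\bar w$, where $w=\sum_l v(l-1)\overline{v(l)}$ and $|w|\le1$. Hence $A=I-J$ belongs to $\mathcal A(G,\Omega)$.

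Choose $x^0=0$ and $x^*(l)=\kappa^l$. As $\alpha/\kappa+\beta\kappa=1$, the vector $f=Ax^*$ is supported on $\{0,n\}$. By induction on $m$, a vector of $V_m$ can be nonzero at $l$ only if $l>n-m$ or if $j_0,\dots,j_l$ is a subsequence of $i_1,\dots,i_m$. So every $x\in V_N$ vanishes for $k\le l\le n-N$, and
$$E(\mathbf i)^2\ge\sum_{l=k}^{n-N}\kappa^{2l}\Big/\sum_{l=0}^n\kappa^{2l}.$$
Letting $n\to\infty$ proves (b).

(c) By Theorem 3.2, only the lower bound remains. If $k=0$, some block is never relaxed, and we take $A=I$, $x^0=0$ and $x^*$ in that block.

For $k\ge1$, place unknowns $0,\dots,k$ along the walk $j_0,\dots,j_k$ as before. Let $A$ be tridiagonal with diagonal $(1,2,\dots,2,1)$ and off-diagonal entries $-\mu$. It is a sum of matrices $\left(\begin{smallmatrix}1&-\mu\\-\mu&1\end{smallmatrix}\right)$ on consecutive unknowns. Hence $(1-\mu)D\le A\le(1+\mu)D$ in the sense of quadratic forms, and $A\in\mathcal H(G,\mu)$.

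With $c_l$ as in Theorem 3.2, put $x^0=0$, $x^*(l)=c_{k-l}$ and $g(l)=c_l$. The vector $Ax^*$ is supported at $0$, and $Ag$ is supported at $k$. In both cases the nonzero entry is $\gamma=c_k-\mu c_{k-1}>0$. Thus
$$\|x^*\|_A^2=\|g\|_A^2=\gamma c_k .$$
As in (b), every $x\in V_N$ has $x(k)=0$. Consequently
$$\gamma=g^TA(x^*-x)\le\|g\|_A\|x^*-x\|_A,$$
which gives $\|x^*-x\|_A\ge\|x^*\|_A/c_k$. ∎

Next we consider repeated sweeps. If $\varepsilon_m$ is the worst relative error of a method on $\mathcal A(G,\Omega)$ after $m$ sweeps, its *factor per sweep* is $\limsup\varepsilon_m^{1/m}$. The factor per cycle of any periodic schedule is defined in the same way.

**Theorem 4.2.** (a) *There is a stationary* SR *method whose factor per sweep is at most $\kappa^\Delta$.*

(b) *If $\Omega$ is a centred ellipse, no relaxation method with this ordering has a factor below $\kappa^\Delta$.*

(c) *$\Delta=2$ if and only if the ordering is consistent. The maximum of $\Delta$ over all orderings of $G$ is $\chi_c/(\chi_c-1)$.*

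**Proof.** (a) Give a walk the weight
$$(\text{number of edges})-\Delta\cdot(\text{number of descents}).$$
By (1.2), closed walks have nonnegative weight. Hence there is a least weight $\varphi_i\le0$ among the walks ending at $i$, the walk without edges included. Extending a walk along an edge, in either direction, shows that
$$\Delta-1\le\varphi_i-\varphi_j\le1\qquad\text{for adjacent }j<i.\tag{4.1}$$

Start the clocks at $\varphi_i$, and advance them by $\Delta$ at every step. For adjacent $j<i$, the difference $\xi_i-\xi_j$ alternates between $\varphi_i-\varphi_j$ and $\varphi_i-\varphi_j-\Delta$. By (4.1) this is a timing.

Take $r=\kappa$, and regard all iterates before the start as equal to $x^0$. From one sweep to the next, the coefficients of (2.2) change only by the common factor $\kappa^{-2\Delta}$. So the method is stationary, and Theorem 3.1(b) gives $\varepsilon_m=O(m\kappa^{\Delta m})$.

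(b) Let a closed walk with $\ell$ edges and $d$ descents attain (1.2). Traversed $\lceil m/d\rceil$ times, it has at least $m$ descents. A subsequence of $m$ sweeps has at most $m-1$ descents. Hence the depth of $m$ sweeps is at most $\ell\lceil m/d\rceil\le\Delta m+\ell$, and Theorem 4.1(b) applies.

(c) Suppose (4.1) is solvable with a number $\Delta'$ in place of $\Delta$. Summing along closed walks shows that $\Delta\ge\Delta'$. In particular, $\Delta=2$ exactly when there are numbers with $\varphi_i-\varphi_j=1$ for all adjacent $j<i$. This is Young's criterion for a consistent ordering [21, Ch. 5].

By (4.1), the points $\varphi_i$ modulo $\Delta$ lie on a circle of length $\Delta$, with adjacent vertices at distance at least $\Delta-1$. Thus $\chi_c\le\Delta/(\Delta-1)$, that is, $\Delta\le\chi_c/(\chi_c-1)$.

Conversely, scale an optimal circular colouring to a circle of length $\Delta'=\chi_c/(\chi_c-1)$. Adjacent vertices are then at distance at least $\Delta'-1$. Represent the vertices by points $\varphi_i\in[0,\Delta')$ and number them in increasing order. Then (4.1) holds with $\Delta'$, so this ordering has $\Delta\ge\Delta'$. ∎

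**Remark 4.1.** The combinatorial formula in (c) is known. It goes back to Minty [10] and to Goddyn, Tarsi and Zhang [6], and a related cycle ratio governs scheduling by edge reversal [1]. What is new here is its meaning as an optimum rate of convergence. Since $\lceil\chi_c\rceil$ is the chromatic number [19], computing the best index is NP-hard. Any ordering by $q$ colours has $\Delta\ge q/(q-1)$, as is seen by taking $\varphi_i=(\text{colour of }i)/(q-1)$ in (4.1).

**Remark 4.2.** In the proof of (a), all clocks are multiples of $1/d$, where $\Delta=\ell/d$. For a centred ellipse the optimum stationary method therefore stores only $2d$ vectors.

The blocks need not all be relaxed equally often. The next theorem finds the best schedule when this freedom is used. Delete $\tau$ vertices so that the rest of $G$ is bipartite. Call the deleted vertices grey, and the two remaining classes red and black.

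**Theorem 4.3.** (a) *The cycle "grey, red, grey, black" has $p+\tau$ steps and admits an* SR *method with factor at most $\kappa^2$ per cycle.*

(b) *If $\Omega$ is a centred ellipse, every schedule with $N$ steps satisfies*
$$E(\mathbf i)\ge\kappa^{\,1+2N/(p+\tau)} .$$

**Proof.** (a) Start the grey and red clocks at $-1$ and the black clocks at $0$. Advance a grey clock by $1$ at each of its steps, and a red or black clock by $2$. During the first cycle the grey, red and black clocks pass through
$$(-1,-1,0),\quad(0,-1,0),\quad(0,1,0),\quad(1,1,0),\quad(1,1,2).$$
No two red blocks and no two black blocks are adjacent, so (T3) holds after every step. Each cycle advances all clocks by $2$, and Theorem 3.1(b) applies.

(b) Use the standard timing, and let $k$ be the depth. For $1\le t\le k$, let $S_t$ be the set of blocks whose clock never takes the value $t$.

No two blocks of $S_t$ are adjacent. Otherwise the first of the two to pass $t$ would violate (T3). Also $S_t\cap S_{t+1}=\emptyset$ for $t<k$, since no advance exceeds $2$. So $S_t\cup S_{t+1}$ induces a bipartite graph, and
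$$|S_t|+|S_{t+1}|\le p-\tau .$$
Hence at least $2p-(p-\tau)=p+\tau$ steps advance a clock to $t$ or to $t+1$. Taking $t=1,3,5,\dots$ gives $N\ge\lfloor k/2\rfloor(p+\tau)$. Thus $k\le1+2N/(p+\tau)$, and Theorem 4.1(b) completes the proof. ∎

For a centred ellipse, the optimum method of Theorem 4.3 applies (2.4) to the grey blocks and (2.5) to the others. It stores two vectors.

**Remark 4.3.** We give three examples.

- An odd cycle with $p$ vertices has $\Delta=p/(p-1)$ in its natural ordering. Since $\chi_c=2p/(p-1)$, its best ordering has $\Delta=2p/(p+1)$.
- The graph of the nine-point formula has $\chi_c=4$. The row-wise ordering attains the best index $4/3$, since $\varphi=(m+2n)/3$ at the mesh point $(m,n)$ solves (4.1).
- If one edge closing a triangle is added to a bipartite graph, every ordering has $\Delta\le3/2$. However, $\tau=1$, and Theorem 4.3 recovers Young's factor with one additional solve per cycle.

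Finally we return to the MAOR method. For $p$ blocks it has the form
$$x^{m+1}=x^m+M^{-1}(Jx^m+f-x^m),\tag{4.2}$$
where $M$ is block lower triangular, $M_{ii}=C_{ii}I$, and $M_{ij}=-C_{ij}J_{ij}$ for $j<i$. The MAOR parameters correspond to $C_{ii}=1/\omega_i$ and $C_{ij}=\gamma_i/\omega_i$. Parameters of this kind cannot in general replace the memory of the SR method.

**Theorem 4.4.** *Let $G$ contain a triangle. For any fixed complex numbers $C_{ij}$ with $C_{ii}\ne0$, the supremum $\varrho$ of the spectral radius of* (4.2) *over $\mathcal H(G,\mu)$ satisfies*
$$\varrho\ge1-22(1-\mu^2)/\mu .$$

**Proof.** We may assume $\varrho<1$. Put $B=(1-\mu^2)/(1-\varrho)$. Call the vertices of the triangle $1<2<3$. We use scalar blocks with $D=I$, and leave all other vertices uncoupled. The eigenvalues of $A^{-1}M$ are $1/(1-\lambda)$, where $\lambda$ runs over those of the iteration matrix. They are therefore at most $1/(1-\varrho)$ in modulus.

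For $J=0$, convergence gives $|C_{22}|>1/2$.

Next let $J_{ij}=J_{ji}=\mu$ on a single edge $j<i$. The trace of $A^{-1}M$ on these two unknowns gives
$$|C_{ii}+C_{jj}-\mu^2C_{ij}|\le2B .$$

Lastly take the two Hermitian matrices with $J_{21}=J_{32}=J_{13}=\pm\mathrm i\mu/\sqrt3$. Their eigenvalues are $0$ and $\pm\mu$. By Cramer's rule, the two traces of $A^{-1}M$ on the triangle have a difference of modulus
$$\frac{2\mu^3\,|C_{21}+C_{32}-C_{31}|}{3\sqrt3\,(1-\mu^2)} .$$
This is at most $6/(1-\varrho)$, so $\mu^2|C_{21}+C_{32}-C_{31}|\le9\sqrt3\,B/\mu$.

Since $2C_{22}=(C_{11}+C_{22})+(C_{22}+C_{33})-(C_{11}+C_{33})$, we conclude that
$$1<2|C_{22}|\le6B+9\sqrt3\,B/\mu\le22B/\mu .$$
This is the assertion. ∎

**Remark 4.4.** For two blocks and $\Omega=[-\mu,\mu]$, Theorem 4.2 shows that the MAOR optimum $\kappa^2$ of [14, Theorem 4.2] is the worst-case optimum among all relaxation methods. If $G$ contains a triangle, the worst-case rate of the MAOR method is only $O(1-\mu^2)$ as $\mu\to1$. The optimum factor, attained by the SR method, is $\kappa^\Delta=1-\Delta\sqrt{1-\mu^2}+O(1-\mu^2)$.
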